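# A short proof of the error estimates for second order Sigma-Delta ($\Sigma\Delta$) quantization of harmonic frames

Claude

*Autonomous unpublished manuscript*

## Abstract

The 1-bit second order $\Sigma\Delta$ scheme with linear rule $u+\gamma v$ is applied to naturally ordered harmonic frames of size $N$ in even dimensions. Under a condition linking $\gamma$ to the normalized input amplitude $\alpha$, Benedetto, Powell and Yılmaz proved that the error is $O(1/N^2)$ for even $N$ and of exact order $1/N$ for odd $N$. A short, self-contained proof of this theorem is given, with the original hypotheses and constants. The construction of an invariant set is replaced by one induction on the size of a single state variable. The induction works whenever $0\le\alpha<1/3$ and $0<\gamma<(1-\alpha)/(1+2\alpha)$, a strictly larger range than the original one.

*Key words:* Sigma-Delta quantization, Harmonic frames, Linear quantization rule, Stability.

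## 1 Introduction

A unit-norm tight frame $\{e_n\}_{n=1}^N$ for $\mathbb R^d$ represents a vector $x$ by the real numbers $x_n=\langle x,e_n\rangle$. A 1-bit quantization scheme replaces each of them by some $q_n\in\{-\delta/2,\delta/2\}$, so that

$$x=\frac dN\sum_{n=1}^N x_ne_n\qquad\text{is approximated by}\qquad \widetilde x=\frac dN\sum_{n=1}^N q_ne_n. \tag{1}$$

A second order $\Sigma\Delta$ scheme chooses the bits so as to keep two sequences bounded: the running sums $u_n$ of $x_n-q_n$, and the running sums $v_n$ of $u_n$. For bandlimited functions this makes the error decay quadratically in the sampling rate [1].

For finite frames the error also contains a boundary term of size $d|u_N|/N$. Benedetto, Powell and Yılmaz [2], continuing their first order analysis [3], observed that for a zero sum frame the parity of $N$ determines $u_N$ modulo $\delta$. This determines $|u_N|$ once one knows that $|u_N|<\delta$. That inequality is the main difficulty in their theorem, since boundedness with a larger constant is not enough.

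In [2] the inequality comes from a planar region bounded by two piecewise quadratic curves. The proof that this region is invariant uses a lemma of Yılmaz [4], a reduction from another proof in [4], and a comparison of derivatives in four cases. We know of no other proof of the theorem.

Later work has mostly changed the setting. Bandklayder and Ward [5] use the same region for a chaotic variant of the scheme. Boundary terms have been handled by changing the frame [6] or the dual frame [7]. In [8,9] they are removed by shifting the input, for a different quantization rule whose stability follows from an $\ell^1$ condition on a feedback filter.

Our proof follows a trajectory through its last run of equal bits. Trajectory arguments were used for the standard double-loop modulator by Pinault and Lopresti [10] and, for constant inputs, by Farrell and Feely [11]. Joy, Krahmer and Lupoli [12] recently developed such arguments for greedy schemes with sparse filters and highly oversampled bandlimited inputs. The use of convexity to reduce to the two ends of a segment of the switching line comes from [4]. What is added here is an induction hypothesis on $v_n$ alone which closes for arbitrary inputs of the allowed amplitude and gives exactly $|u_n|<\delta$.

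## 2 Overview and main results

Sections 3 and 4 define the frames, the scheme, and Condition (A), which is the hypothesis of [2] on the parameters $\alpha,C,\gamma$.

The main theorem of [2] is its Corollary 6.4. Assume Condition (A), let $d$ be even, and let $\|x\|\le\alpha\delta/2$. The theorem says that, for the harmonic frame of size $N$ in its natural order, $\|x-\widetilde x\|$ lies within

$$\frac{d\delta}{N^2}\left(C\pi^2d^2+C\pi d\right)$$

of $0$ if $N$ is even, and of $d\delta/(2N)$ if $N$ is odd.

Section 5 contains the new argument. We show that, for inputs bounded by $\alpha\delta/2$ and zero initial state, $|u_n|<\delta$ whenever $\alpha<1/3$ and $0<\gamma<(1-\alpha)/(1+2\alpha)$. We then check that Condition (A) implies these two inequalities. The invariance of the region in [2,4] is neither used nor reproved.

Section 6 completes the proof with the summation by parts and the parity argument of [2]. The theorem is Corollary 6.2 below, and Corollary 6.3 treats odd dimensions. No proof relies on a result from the references.

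## 3 Harmonic frames for $\mathbb R^d$

Throughout, $d\ge2$, $m=\lfloor d/2\rfloor$ and $N>2m$. For even $d$, the harmonic frame $H_N^d=\{e_n\}_{n=1}^N$ consists of the unit vectors

$$e_n=\sqrt{\frac2d}\left(\cos\frac{2\pi n}N,\ \sin\frac{2\pi n}N,\ \dots,\ \cos\frac{2\pi mn}N,\ \sin\frac{2\pi mn}N\right).$$

For odd $d$, a first coordinate equal to $1/\sqrt d$ is adjoined. The assumption $N>2m$ loses nothing, since otherwise these vectors do not span $\mathbb R^d$. Everything below also holds if the cycle starts at another index, such as $n=0$.

The frequencies $-m,\dots,m$ are distinct modulo $N$. Hence the matrix with columns $e_n$ has orthogonal rows of length $\sqrt{N/d}$. This gives the expansion of $x$ in (1), as well as

$$\Big\|\sum_{n=1}^Nc_ne_n\Big\|\le\sqrt{\frac Nd}\,\Big(\sum_{n=1}^N c_n^2\Big)^{1/2}\le\frac N{\sqrt d}\max_n|c_n|. \tag{2}$$

The sum $S=\sum_{n=1}^N e_n$ is $0$ for even $d$, and $(N/\sqrt d,0,\dots,0)$ for odd $d$.

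Finally, $e_{n+1}=\Omega e_n$, where $\Omega$ rotates the $k$th cosine-sine plane through the angle $2\pi k/N$ and fixes the extra coordinate, if there is one. All these angles are at most $\pi d/N$, so $D=I-\Omega$ satisfies

$$e_n-e_{n+1}=De_n,\qquad \|D\|\le\frac{\pi d}N. \tag{3}$$

## 4 Second order quantization with the linear rule

Fix $\delta,\gamma>0$ and let $\operatorname{sign}(0)=1$. Starting from $u_0=v_0=0$, the scheme computes

$$q_n=\frac\delta2\operatorname{sign}(u_{n-1}+\gamma v_{n-1}),\qquad u_n=u_{n-1}+x_n-q_n,\qquad v_n=v_{n-1}+u_n. \tag{4}$$

The inputs will satisfy $|x_n|\le\alpha\delta/2$, where $0\le\alpha<1$. We write

$$a=1-\alpha,\qquad b=1+\alpha,\qquad\lambda=1/\gamma,\qquad V=(1+\lambda)a.$$

To state the hypothesis of [2], take $C>0$ and put

$$B(u)=\begin{cases}C+\dfrac u2-\dfrac{u^2}{2a},&u\ge0,\\[2mm] C+\dfrac u2-\dfrac{u^2}{2b},&u<0.\end{cases}$$

Let $s$ be the positive solution of $B(-s)=\lambda s$, that is,

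$$2C=(2\lambda+1)s+\frac{s^2}b. \tag{5}$$

**Definition 4.1** *The parameters $\alpha,C,\gamma$ satisfy* Condition (A) *if*

$$s+b\le\sqrt{2Cab}<2 \tag{6}$$

*and*

$$\lambda s+t-s\le B(t-s)\qquad\text{for }t=a\text{ and }t=b. \tag{7}$$

In the notation of [2, Section 5], $B$ is $B_1$, the point $P_1$ is $(-s,\lambda s)$, and $P_0$ has first coordinate $-\sqrt{2Cab}$. Thus (6) combines conditions (19) and (21) there with the requirement that this coordinate exceed $-2$. Inequality (7) is condition (22) there, and condition (20) is its reflection in the origin.

We shall work with a simpler hypothesis.

**Definition 4.2** *The parameters $\alpha,\gamma$ satisfy* Condition (B) *if $\alpha<1/3$ and $\gamma<(1-\alpha)/(1+2\alpha)$. Equivalently,*

$$b<2a\qquad\text{and}\qquad 3b<(2\lambda+1)a. \tag{8}$$

## 5 Stability of the linear scheme

### 5.1 A direct bound on the state variables

A lower bound on $v$ limits how large $u$ can be when it steps up. After its last upward step, $u$ decreases by a definite amount each time, so at most three positive terms are added to $v$. This returns an upper bound on $v$.

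**Theorem 5.1** *Assume Condition (B), and let $|x_n|\le\alpha\delta/2$ for all $n$. Then the states of (4) satisfy*

$$|u_n|<\delta\qquad\text{and}\qquad|v_n|<\frac\delta2V\qquad\text{for all }n.$$

PROOF. By scaling, take $\delta=2$. Set $v_{-1}=0$, so that $v_k=v_{k-1}+u_k$ also holds for $k=0$. Call $k\ge0$ a *rise* if $q_{k+1}=-1$, and a *fall* otherwise. Then

$$\begin{aligned}\text{at a rise:}\quad& v_k\le-\lambda u_k\quad\text{and}\quad a\le u_{k+1}-u_k\le b,\\ \text{at a fall:}\quad& v_k\ge-\lambda u_k\quad\text{and}\quad a\le u_k-u_{k+1}\le b.\end{aligned}$$

Let $n\ge1$, and assume inductively that $|v_i|<V$ for $-1\le i<n$. The relations above are preserved if we negate $u$ and $v$ and exchange rises with falls. It is therefore enough to deduce from them that $u_n<2$ and $v_n<V$.

If there is no rise before $n$, then $u_n$ and $v_n$ are negative. Otherwise let $k<n$ be the last rise. Then

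$$(1+\lambda)u_k=\lambda u_k+v_k-v_{k-1}\le-v_{k-1}<V,$$

so $u_k<a$. Hence $u_n\le u_{k+1}<a+b=2$.

Put $r=\max(u_k,-a)\in[-a,a]$. We have $v_k\le-\lambda r$. Indeed, if $r=u_k$ this holds because $k$ is a rise, and if $u_k<-a$ then $v_k=v_{k-1}+u_k<V-a=\lambda a$.

The indices strictly between $k$ and $n$ are falls, so $u_{k+1+j}\le r+b-ja$ for $0\le j<n-k$. Writing $t_+=\max(t,0)$, we obtain

$$v_n=v_k+u_{k+1}+\dots+u_n\le g(r):=-\lambda r+\sum_{j\ge0}(r+b-ja)_+ .$$

The function $g$ is convex, so $g(r)\le\max\{g(-a),g(a)\}$. Since $a\le b<2a$,

$$g(-a)=\lambda a+b-a,\qquad g(a)=-\lambda a+(b+a)+b+(b-a)=3b-\lambda a.$$

The two inequalities in (8) say precisely that these two numbers are less than $V$. $\square$

### 5.2 Comparison of the parameter conditions

The next lemma serves only to recover the hypotheses and constants of [2].

**Lemma 5.2** *Condition (A) implies Condition (B) and $V\le16C/7$.*

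PROOF. By (6), $s<2-b=a\le b$. Taking $t=b$ in (7) and substituting (5) gives

$$(b-s)+\frac{(b-s)^2}a\le s+\frac{s^2}b.$$

As $a\le b$, this forces $b-s\le s$. Thus $b\le2s<2a$.

Next, (5) and (6) give $(2\lambda+1)s\ge(s+b)^2/(ab)-s^2/b$. Multiplying by $a/s$ and using $a+\alpha=1$, we find

$$(2\lambda+1)a\ \ge\ 2+\frac{ab}s+\alpha\Big(\frac bs+\frac sb\Big)\ >\ 2+b+2\alpha=3b.$$

This proves (8), and in particular $\lambda>1$. Finally, (5) and $s\ge b/2$ give $2C\ge b(\lambda+\frac34)\ge\frac78(\lambda+1)\ge\frac78V$. $\square$

Condition (B) is strictly weaker, because it allows arbitrarily small $\gamma$. Condition (A) forces $\lambda+\frac34\le2C<4/(ab)<\frac92$, and hence $\gamma>4/15$.

## 6 Approximation error

### 6.1 The boundary term

We sum by parts as in [2, Theorem 6.2]. The operator norm bounds (2) and (3) then replace the computation of the frame variation. Operator norms were used for $\Sigma\Delta$ error estimates in [13].

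**Theorem 6.1** *Assume Condition (B), and let $x\in\mathbb R^d$ satisfy $\|x\|\le\alpha\delta/2$. Apply (4) to the coefficients $x_n=\langle x,e_n\rangle$ of $x$ in $H_N^d$, in their natural order, and define $\widetilde x$ by (1). Then*

$$\Big\|x-\widetilde x-\frac dNu_Ne_N\Big\|\le\frac{d\delta K}{N^2},\qquad\text{where}\quad K=\frac V2\left(\pi^2d^{3/2}+\pi d\right), \tag{9}$$

*and*

$$u_N\in(-\delta,\delta)\cap\Big(\langle x,S\rangle+\frac{N\delta}2+\delta\mathbb Z\Big). \tag{10}$$

*If Condition (A) holds, then $K\le C\pi^2d^2+C\pi d$.*

PROOF. Since $|x_n|\le\|x\|$, Theorem 5.1 applies. Use $x_n-q_n=u_n-u_{n-1}$, then $u_n=v_n-v_{n-1}$, together with (3):

$$\frac Nd(x-\widetilde x)-u_Ne_N=D\sum_{n=1}^{N-1}u_ne_n=D^2\sum_{n=1}^{N-2}v_ne_n+v_{N-1}De_{N-1}.$$

By (2), (3) and Theorem 5.1, the right side has norm at most

$$\frac{\delta V}2\left(\frac{\pi^2d^2}{N^2}\cdot\frac N{\sqrt d}+\frac{\pi d}N\right)=\frac{\delta K}N.$$

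This proves (9). For (10), note that $|u_N|<\delta$, that $u_N=\langle x,S\rangle-\sum_{n=1}^Nq_n$, and that each $-q_n$ is congruent to $\delta/2$ modulo $\delta$.

Under Condition (A), Lemma 5.2 and the inequality $\sqrt d\le3d/4$, valid for $d\ge2$, give

$$K\le C\left(\tfrac67\pi^2d^2+\tfrac87\pi d\right)\le C\pi^2d^2+C\pi d.\qquad\square$$

### 6.2 Error estimates in even and odd dimensions

**Corollary 6.2 (Even dimensions; [2, Corollary 6.4])** *Let $d$ be even, let $\alpha,C,\gamma$ satisfy Condition (A), and let $x\in\mathbb R^d$ satisfy $\|x\|\le\alpha\delta/2$. Quantize the coefficients of $x$ in $H_N^d$ by (4), in their natural order. For even $N$,*

$$\|x-\widetilde x\|\le\frac{d\delta}{N^2}\left(C\pi^2d^2+C\pi d\right).$$

*For odd $N$,*

$$\frac{d\delta}N\left(\frac12-\frac{C\pi^2d^2+C\pi d}N\right)\le\|x-\widetilde x\|\le\frac{d\delta}N\left(\frac12+\frac{C\pi^2d^2+C\pi d}N\right).$$

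*Under Condition (B) alone, the same estimates hold with $K$ in place of $C\pi^2d^2+C\pi d$.*

PROOF. By Lemma 5.2, Theorem 6.1 applies under either condition. Since $S=0$, (10) gives $u_N=0$ for even $N$ and $|u_N|=\delta/2$ for odd $N$. As $\|e_N\|=1$, the estimates follow from (9) and the triangle inequality. $\square$

**Corollary 6.3 (Odd dimensions)** *Let $d\ge3$ be odd, assume the hypotheses of Theorem 6.1, and put $S_N=\langle x,S\rangle+N\delta/2+\delta\mathbb Z$. Then $u_N\in S_N\cap(-\delta,\delta)$ and*

$$\left|\,\|x-\widetilde x\|-\frac{d\,|u_N|}N\right|\le\frac{d\delta K}{N^2}.$$

*In particular, $\|x-\widetilde x\|\le d\delta K/N^2$ if $0\in S_N$. Under Condition (A), $K$ may be replaced by $C\pi^2d^2+C\pi d$.*

PROOF. Apply (9) and (10). If $0\in S_N$, then $S_N\cap(-\delta,\delta)=\{0\}$. $\square$

Corollary 6.3 corresponds to [2, Corollary 6.5], with two adjustments. We specify the natural order, which the frame variation bound in [2] also requires. We also write the leading term as $d|u_N|/N$, because $S_N\cap(-\delta,\delta)$ has two elements when $0\notin S_N$.
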